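# The Limits of Lifted Linear Decision Rules in Distributionally Robust Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

We determine how much the lifted linear decision rule of Bertsimas, Sim and Zhang can gain from better auxiliary variables. The setting is their appointment scheduling model, with $N$ patients, nonnegative durations and recursive waiting time constraints. We allow any finite number of auxiliary variables, each bounding an arbitrary convex function of the durations from above. Under marginal means and variances, the rule attains the optimal value. In contrast, for identical uncorrelated patients at a fixed utilization below one, the best bound over all liftings is $\Theta(N^{3/2})$, while the optimal value is $O(N\log^2N)$. We also find the order of the best bound under higher directional moments and under a known light-tailed i.i.d. law with unbounded support. These lower bounds survive Fourier–Motzkin elimination as long as a fixed fraction of the recourse variables remains. The schedules themselves also suffer. When the noise is small and the session length equals the mean workload, every lifting that includes the marginal variances has worst-case approximation ratio $\Theta(\sqrt N)$, the same order as ignoring correlations.

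*Key words:* distributionally robust optimization, decision rules, lifting, appointment scheduling

---

## 1. Introduction

Decision rules make adaptive optimization tractable by confining the recourse to a parametric family (Ben-Tal et al. 2004). Bertsimas, Sim and Zhang (2019), henceforth BSZ, let the ambiguity set supply this family. Each constraint $\mathbb E\,g(\tilde z)\le b$ creates an auxiliary variable $u\ge g(z)$, and the recourse is affine in $(z,u)$. They prove that this lifted linear decision rule (LDR) is exact for complete recourse problems with one recourse variable. In their appointment scheduling experiments, a single cross moment constraint visibly improves the solution.

BSZ point to two routes for further improvement. One is to keep adding expectation constraints, for which Ruan et al. (2023) give a greedy procedure. The other is to remove recourse variables by Fourier–Motzkin elimination (Zhen et al. 2018). We ask how far these routes can lead on the appointment scheduling problem itself.

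Bertsimas and Goyal (2012) establish polynomial gaps for affine policies in robust optimization. Leclère (2026) characterizes when affine rules are universally exact under support and mean information. For rules with liftings, Georghiou et al. (2025) give sufficient conditions for optimality, and Qi and Yang (2026) give an a posteriori test. The closest negative result is Proposition 3 of BSZ, a two-dimensional example without complete recourse in which every lifting is infeasible. Its proof uses a sign restriction on the coefficients of $u$, which is also our starting point. In appointment scheduling, Mak et al. (2015) solve the marginal moment model, while Kong et al. (2013) and Padmanabhan et al. (2021) treat correlations by conic programming. We know of no earlier result on the order of the best bound over all liftings for this problem, or on the resulting schedules.

We obtain the following results.

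1. Under marginal means and variances, the lifted LDR attains the optimal value (Theorem 1).

2. For identical patients at a fixed utilization below one, we establish the rates below (Theorem 2). The lower bounds hold even if only a fixed fraction of the waiting times must follow the rule.

| Information on the durations | Best bound over all liftings | Optimal value |
|---|---|---|
| Covariance at most $\sigma^2I$ | $\Theta(N^{3/2})$ | $O(N\log^2N)$ |
| $p$th moments in every direction, $p>2$ | $\Theta(N^{1+2/(p+2)})$ | $O(N)$ |
| Known i.i.d. law with unbounded support and an exponential moment | $\Theta(N\log N)$ | $O(N)$ |

3. Consider liftings that include the marginal variances. With small noise and a session equal to the mean workload, their schedules are within $O(\sqrt N)$ of optimal, and on some instances all of them lose $\Omega(\sqrt N)$ (Theorem 3).

4. For uncorrelated durations and session length tending to infinity, all such liftings give asymptotically the same value and schedule as the marginal moment model. This yields a loss of order $\sqrt N$ without any assumption of small noise (Theorem 4).

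**Notations.** We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. The norm $\|\cdot\|$ is Euclidean and $e_i$ is a unit vector. The mean of the durations is $\boldsymbol\mu>0$, and $\xi=z-\boldsymbol\mu$ throughout. Asymptotic constants may depend on the parameters declared fixed.

## 2. The appointment scheduling problem and its liftings

Patient $i\in[N]$ receives an allowance $x_i$ and takes time $z_i\ge0$. The feasible schedules form $X=\{x\ge0:\sum_ix_i\le T\}$, where $T>0$. The waiting times $w_1,\dots,w_N$ and the overtime $w_{N+1}$ are given by $w_1=0$ and

$$w_{i+1}=(w_i+z_i-x_i)^+=\max_{0\le k\le i}\ \sum_{j=k+1}^{i}(z_j-x_j).\tag{1}$$

The cost is $Q(x,z)=d'w$, where $d=(1,\dots,1,\gamma)$ and $\gamma>0$. We put $\kappa_i=\sum_{k>i}d_k=N-i+\gamma$. For a nonempty set $\mathbb F$ of distributions on $\mathbb R^N_+$ with mean $\boldsymbol\mu$, let

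$$\beta(x)=\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}Q(x,\tilde z),\qquad Z^*=\min_{x\in X}\beta(x).$$

**Definition 1.** A *lifting* of $\mathbb F$ is a finite family of convex functions $g_j:\mathbb R^N_+\to\mathbb R$ and numbers $b_j$ such that $\mathbb E_{\mathbb P}g_j(\tilde z)\le b_j$ for all $\mathbb P\in\mathbb F$.

Let $\bar{\mathcal W}=\{(z,u):z\ge0,\ u\ge g(z)\}$. Let $\mathbb G$ consist of the distributions on $\bar{\mathcal W}$ with $\mathbb E\tilde z=\boldsymbol\mu$ and $\mathbb E\tilde u\le b$. The lifted LDR model of BSZ is

$$\begin{aligned}\inf\ \ &\sup_{\mathbb Q\in\mathbb G}\mathbb E_{\mathbb Q}\,d'y(\tilde z,\tilde u)\\ \text{s.t.}\ \ &y_{i+1}(z,u)\ge y_i(z,u)+z_i-x_i&&\forall(z,u)\in\bar{\mathcal W},\ i\in[N]\\ &y(z,u)\ge0&&\forall(z,u)\in\bar{\mathcal W}\\ &x\in X,\quad y\text{ affine}.\end{aligned}\tag{2}$$

We denote by $Z_E$ the infimum of (2) over **all** liftings of $\mathbb F$. We limit neither the number of functions $g_j$ nor their complexity.

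Eliminating a recourse variable amounts to making it fully adaptive. We therefore also consider the *$J$-relaxation* of (2), in which $y_i$ is affine for $i\in J\subseteq[N+1]$ and is an arbitrary measurable function otherwise.

### Convexity accumulates along the queue

**Lemma 1.** *Let $(x,y)$ be feasible in a $J$-relaxation, with objective $V$, and put $Y_i(z)=y_i(z,g(z))$. Then $Y_i\ge w_i$. For $i\le k$ in $J$, both $Y_i$ and $Y_k-Y_i$ are convex. Moreover, $V\ge\mathbb E_{\mathbb P}\,d'Y(\tilde z)$ for every $\mathbb P\in\mathbb F$, so $V\ge\beta(x)$.*

*Proof.* The inequality $Y_i\ge w_i$ follows by induction. For $i\in J$, let $t_i$ be the coefficient vector of $u$ in $y_i$. On $\bar{\mathcal W}$ we have $y_i\ge0$ and $y_k-y_i\ge\sum_{j=i}^{k-1}(z_j-x_j)$. Each coordinate of $u$ can increase without bound, so $0\le t_i\le t_k$. This gives the convexity. Finally, the law of $(\tilde z,g(\tilde z))$ under $\mathbb P$ belongs to $\mathbb G$. $\square$

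A real queue forgets a congestion episode once it empties. By Lemma 1, a lifted rule passes any curvature used for that episode on to every later patient.

### Reduction to quadratic rules

For $\Sigma\succ0$, let $\mathbb F_{CM}(\Sigma)$ consist of the distributions on $\mathbb R_+^N$ with $\mathbb E\tilde\xi=0$ and $\mathbb E\tilde\xi\tilde\xi'\preceq\Sigma$. Part (a) below is standard moment duality.

**Lemma 2.** *Let $\mathbb F=\mathbb F_{CM}(\Sigma)$.*

*(a) If $g$ is convex and $\mathbb E_{\mathbb P}g\le b$ on $\mathbb F$, there are $h$ and $M\succeq0$ such that $g(z)\le b+h'\xi+\langle M,\xi\xi'-\Sigma\rangle$ for all $z\ge0$.*

*(b) Let $(x,y)$ be feasible in (2) for some lifting, with objective $V$. There are $c_i\ge0$, vectors $h_i$ and matrices $0\preceq M_1\preceq\dots\preceq M_{N+1}$ such that, for all $\xi\ge-\boldsymbol\mu$,*

$$V=\sum_{i\in[N+1]}d_i\big(c_i+\langle M_i,\Sigma\rangle\big),\tag{3}$$

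$$c_i+h_i'\xi+\xi'M_i\xi\ge0\qquad\forall i\in[N+1],\tag{4}$$

$$\eta_n-a_n'\xi+\xi'(M_{n+1}-M_n)\xi\ge0\qquad\forall n\in[N],\tag{5}$$

*where $\eta_n=c_{n+1}-c_n+x_n-\mu_n\ge0$ and $a_n=e_n-h_{n+1}+h_n$.*

*Proof.* (a) Let $\psi(v,\Gamma)$ be the supremum of $\mathbb Eg$ over finitely supported laws on $\mathbb R^N_+$ with $\mathbb E\tilde\xi=v$ and $\mathbb E\tilde\xi\tilde\xi'\preceq\Gamma$. It is concave, and nondecreasing in $\Gamma$. Point masses show that $\psi>-\infty$ near $(0,\Sigma)$, and $\psi(0,\Sigma)\le b$. Being finite at an interior point of its domain, $\psi$ has a supergradient $(h,M)$ there. Monotonicity gives $M\succeq0$, and the claim follows from $g(z)\le\psi(\xi,\xi\xi')$.

(b) Let $\hat g_j$ be the majorant of $g_j$ from (a). Then $(z,\hat g(z))\in\bar{\mathcal W}$ for all $z\ge0$. Write $y_i(z,\hat g(z))=c_i+h_i'\xi+\xi'M_i\xi$. The ordering $0\le t_1\le\dots\le t_{N+1}$ from the proof of Lemma 1 gives the ordering of the $M_i$. The constraints of (2) become (4) and (5), and $\xi=0$ gives $c_i,\eta_n\ge0$.

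By Jensen's inequality, the point mass at $(\boldsymbol\mu,b)$ lies in $\mathbb G$. Since $t_i\ge0$, it is a worst case, so $V=d'y(\boldsymbol\mu,b)$. The form of $\hat g$ gives $y_i(\boldsymbol\mu,b)=c_i+\langle M_i,\Sigma\rangle$. $\square$

### Exactness under marginal moments

The *marginal lifting* has $g_i(z)=\xi_i^2$ and $b_i=\sigma_i^2>0$ for $i\in[N]$. Let $\mathbb F_{MM}$ consist of all distributions on $\mathbb R^N_+$ with mean $\boldsymbol\mu$ that satisfy these variance bounds.

**Theorem 1.** *For $\mathbb F=\mathbb F_{MM}$ and the marginal lifting, the value of (2) equals $Z^*$.*

*Proof.* Fix $x$. By Lemma 2(a) in dimension one, there is an affine function $\ell_i(z_i,u_i)\ge(z_i-x_i)^+$ on $\bar{\mathcal W}$ whose worst-case expectation is $\sup\mathbb E(\tilde z_i-x_i)^+$. The rule $y_1=0$, $y_{i+1}=y_i+\ell_i$ is feasible. Hence the value of (2) is at most

$$\min_{x\in X}\sup\sum_i\kappa_i\mathbb E(\tilde z_i-x_i)^+=\sup\min_{x\in X}\sum_i\kappa_i\mathbb E(\tilde z_i-x_i)^+.$$

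The suprema run over the convex set of tuples of admissible marginals. The minimax theorem applies because $X$ is compact and the objective is continuous and convex in $x$ and affine in the tuple.

Fix a tuple and couple it as $\tilde z_i=G_i(\tilde U)$, with $G_i$ nonincreasing and $\tilde U$ uniform on $(0,1)$. Let $\lambda\ge0$ be a Lagrange multiplier of $\sum_ix_i\le T$ in the inner minimum, and put $\theta_i=\min\{1,\lambda/\kappa_i\}$. In the Lagrangian, take $x_i=G_i(\theta_i)$ if $0<\theta_i<1$, take $x_i=0$ if $\theta_i=1$, and let $x_i\to\infty$ if $\theta_i=0$. This bounds the inner minimum from above by

$$\sum_i\kappa_i\mathbb E\big(\tilde z_i1\{\tilde U\le\theta_i\}\big)-\lambda T.\tag{6}$$

The $\theta_i$ are nondecreasing, so $\{i:\tilde U\le\theta_i\}$ is a final segment of $[N]$. By (1), every $x\in X$ therefore satisfies $Q(x,\tilde z)\ge\sum_i\kappa_i(\tilde z_i-x_i)1\{\tilde U\le\theta_i\}$. Since $\kappa_i\theta_i\le\lambda$, taking expectations shows that (6) is at most $Z^*$. Lemma 1 gives the reverse inequality. $\square$

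**Remarks:** Worst cases in which short jobs precede long ones appear in Mittal et al. (2014), and the exact marginal model is due to Mak et al. (2015). The manuscript version of BSZ reports small numerical gaps between the two values in Theorem 1. The theorem shows that the decision rule cannot be their cause.

## 3. The best bound over all liftings

In this section, $\mu_i=\mu$ for all $i$ and $T=N(\mu+s)$, with $\mu,s,\gamma>0$ fixed. For fixed $p\ge2$ and $\sigma>0$, let

$$\mathbb F_p=\Big\{\mathbb P\text{ on }\mathbb R^N_+:\ \mathbb E_{\mathbb P}\tilde\xi=0,\ \ \mathbb E_{\mathbb P}|f'\tilde\xi|^p\le\sigma^p\|f\|^p\ \ \forall f\in\mathbb R^N\Big\}.$$

Thus $\mathbb F_2=\mathbb F_{CM}(\sigma^2I)$, and every choice of partial cross moments in the sense of BSZ is a lifting of it.

**Theorem 2.**

*(a) For $\mathbb F=\mathbb F_p$, we have $Z_E=\Theta(N^{1+2/(p+2)})$. In contrast, $Z^*=O(N\log^2N)$ if $p=2$ and $Z^*=O(N)$ if $p>2$.*

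*(b) Let $\nu$ be a fixed law on $\mathbb R_+$ with mean $\mu$, unbounded support and a finite exponential moment. For $\mathbb F=\{\nu^{\otimes N}\}$, we have $Z_E=\Theta(N\log N)$ and $Z^*=O(N)$.*

*The lower bounds also hold for every $J$-relaxation with $|J|\ge\alpha N$, where $\alpha\in(0,1]$ is fixed. The upper bounds on $Z_E$ are attained with $N$ piecewise linear functions $g_j$.*

The lower bounds come from placing one run of unusual durations at a random position. Fix levels $0\le\ell<\mu<\tau$ and define $q$ by $q\tau+(1-q)\ell=\mu$. For integers $1\le m<k\le N$, let $A_k=\{k-m,\dots,k-1\}$. Let $z^{k,+}$ and $z^{k,-}$ equal $\tau$ and $\ell$, respectively, on $A_k$, and equal $\mu$ elsewhere. Put

$$\Delta_k\phi=q\,\phi(z^{k,+})+(1-q)\,\phi(z^{k,-})-\phi(\boldsymbol\mu),$$

which is nonnegative for convex $\phi$.

**Proposition 1.** *Suppose some $\mathbb P\in\mathbb F$ satisfies*

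$$\mathbb E_{\mathbb P}\phi(\tilde z)\ge\phi(\boldsymbol\mu)+\frac1{2N}\sum_{k=m+1}^N\Delta_k\phi\qquad\text{for all convex }\phi:\mathbb R^N_+\to\mathbb R.\tag{7}$$

*Let $J'=J\cap\{m+1,\dots,N\}$ and $r=|J'|$. For every lifting, every feasible solution of the $J$-relaxation has objective*

$$V\ge\frac{qmr}{2N}\Big(\frac{\tau r}2-T\Big).$$

*Proof.* For $k\le i$ in $J'$, Lemma 1 gives $\Delta_kY_i\ge\Delta_kY_k$. Apply (7) to $Y_i$ and discard the other terms, which are nonnegative:

$$\mathbb E_{\mathbb P}Y_i\ge Y_i(\boldsymbol\mu)+\frac1{2N}\sum_{k\in J',\,k\le i}\Delta_kY_k.$$

Let $r_k=|\{i\in J':i\ge k\}|$. Summing over $i\in J'$ and using $Y_k\ge0$ and $r_k\le2N$, we obtain

$$V\ge\sum_{k\in J'}\frac{r_k}{2N}\big(Y_k(\boldsymbol\mu)+\Delta_kY_k\big)\ge\frac q{2N}\sum_{k\in J'}r_kY_k(z^{k,+})\ge\frac q{2N}\sum_{k\in J'}r_k\Big(m\tau-\sum_{j\in A_k}x_j\Big).$$

The last step uses $Y_k\ge w_k$ and (1). Now $\sum_kr_k\ge r^2/2$. Each index lies in at most $m$ windows, so $\sum_kr_k\sum_{j\in A_k}x_j\le rmT$. $\square$

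*Proof of Theorem 2.* We will choose $m=o(N)$ and $\tau\ge\tau_0:=8(\mu+s)/\alpha$. For large $N$ we then have $r\ge\alpha N/2$ and $\tau r/2\ge2T$. Proposition 1 gives

$$V\ge\alpha qmT/4.\tag{8}$$

*Lower bound in (a).* Take $\ell=0$ and $\tau=\tau_0$. Give mass $q/(2N)$ to each $z^{k,+}$, mass $(1-q)/(2N)$ to each $z^{k,-}$, and the remaining mass to $\boldsymbol\mu$. This law has mean $\boldsymbol\mu$ and satisfies (7) with equality. By the Cauchy–Schwarz inequality and $p\ge2$,

$$\mathbb E|f'\tilde\xi|^p\le\frac{\tau^pm^{p/2}}{2N}\sum_k\|f_{A_k}\|^p\le\frac{\tau^pm^{p/2+1}}{2N}\|f\|^p.$$

It therefore lies in $\mathbb F_p$ for $m=\lfloor(2N\sigma^p/\tau^p)^{2/(p+2)}\rfloor$, and (8) gives the bound.

*Lower bound in (b).* Let $q=\nu((\tau_0,\infty))$. Unbounded support and Markov's inequality give $0<q\le1/8$. Let $\tau$ and $\ell$ be the conditional means of $\nu$ on $(\tau_0,\infty)$ and $[0,\tau_0]$. Put $m=\lfloor\ln N/(2\ln(1/q))\rfloor$ and $\varepsilon=q^{m-1}$. For large $N$ we have $1>\varepsilon\ge N^{-1/2}\ge m/N$.

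Choose a residue class modulo $m$ uniformly and independently of $\tilde z$. The windows $A_k$ with $k$ in this class are disjoint, and their number $B$ is at most $N/m$. Mark each of them as follows.

- It is *high* if all its durations exceed $\tau_0$. This has probability $\varepsilon q$.
- It is *low* if none exceeds $\tau_0$ and an independent coin with success probability $(q/(1-q))^{m-1}$ succeeds. This has probability $\varepsilon(1-q)$.

Given that a window is marked, each of its coordinates has mean $\mu$. The same then holds given that it is unmarked. If any window is marked, select one of the marked windows uniformly at random.

The windows are independent. Hence, given the class, the set of marked windows, the selected window $A_k$ and its type, the mean of $\tilde z$ is $z^{k,+}$ or $z^{k,-}$ according to the type. Given that $A_k$ is selected, it is high with probability $q$. If no window is marked, the conditional mean is $\boldsymbol\mu$. Finally, $A_k$ is selected with probability

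$$\frac{1-(1-\varepsilon)^B}{mB}\ge\frac{1-(1-\varepsilon)^{N/m}}N\ge\frac1{2N},$$

because the left side decreases in $B$. The conditional Jensen inequality proves (7), and (8) gives $V=\Omega(N\log N)$.

*Upper bounds on $Z_E$.* Set $\xi_j=0$ for $j\le0$ and $\bar\xi_i=\frac1m\sum_{l=0}^{m-1}\xi_{i-l}$. Take $x_i=\mu+s$, $g_i=(\bar\xi_i-s)^+$ and

$$y_{i+1}=\mu m+\sum_{j=1}^i(\xi_j-\bar\xi_j+u_j),\qquad0\le i\le N.$$

Then $y_{i+1}-y_i\ge\xi_i-s=z_i-x_i$. Also $y\ge0$, because $u\ge0$ and

$$\sum_{j=1}^i(\xi_j-\bar\xi_j)=\sum_{l=0}^{m-1}\Big(1-\frac{l+1}m\Big)\xi_{i-l}\ge-\mu m.$$

If $\bar b$ bounds all the expectations $\mathbb Eg_i$, the objective is at most $(N+\gamma)(\mu m+N\bar b)$.

In (a), the inequality $(a-s)^+\le|a|^ps^{1-p}$ allows $\bar b=\sigma^ps^{1-p}m^{-p/2}$. Take $m=\lceil N^{2/(p+2)}\rceil$.

In (b), choose $\lambda>0$ with $\rho=\mathbb Ee^{\lambda(\tilde\xi_1-s)}<1$. The inequalities $a^+\le e^{\lambda ma}/(\lambda m)$ and $\mathbb Ee^{\lambda\tilde\xi_1}\ge1$ allow $\bar b=\rho^m/(\lambda m)$. Take $m=\lceil\ln N/\ln(1/\rho)\rceil$.

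*Upper bounds on $Z^*$.* These follow from Lemma 3 in Appendix A. For (b), note that $\nu^{\otimes N}\in\mathbb F_4$ with $\sigma^4=3\mathbb E\tilde\xi_1^4$. $\square$

**Remarks:** Under $\mathbb F_{MM}$ with $\sigma_i=\sigma$, the same construction allows $m$ proportional to $N$, so the value is $\Theta(N^2)$. Liftings of the covariance constraint can thus lower the exponent from $2$ to $3/2$, exactly half of the way to $1$.

### On the role of the formulation

The obstruction comes from the constraints that link one waiting time to another. Suppose we replace them by

$$y_{i+1}\ge\sum_{j=k+1}^i(z_j-x_j),\qquad0\le k\le i,$$

as in Qi (2017). The function $Q$ is unchanged, but the problem now separates into problems with one recourse variable each. For each of these, the lifted LDR attains the worst-case expectation over the second-order conic ambiguity set in use (BSZ, Theorem 4).

The proof of Lemma 3 uses only moments of interval sums. Lifting their $O(N^2)$ variances therefore gives a polynomial-size second-order conic model for $\mathbb F_2$ with value $O(N\log^3N)$. For large $N$, this change of formulation achieves more than any lifting of (2).

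## 4. The quality of the schedules

BSZ recommend using the rule only to obtain the first-stage decision, and a loose bound could still select a good schedule. We now show that the schedule can also be poor. Throughout this section, $\mathbb F=\mathbb F_{CM}(\Sigma)$ and $\sigma_i^2=\Sigma_{ii}$.

### Sessions that match the mean workload

Call an instance *balanced with small noise* if

$$T=\sum_i\mu_i,\qquad\min_i\mu_i\ge\sqrt N\sum_j\sigma_j.$$

Call $x$ a *lifted schedule* if, for some lifting that contains the marginal lifting, it is part of a feasible solution of (2) whose objective is at most twice the optimal value of (2).

**Theorem 3.** *There are $c,C,N_0>0$, depending only on $\gamma$, with the following properties.*

*(a) On every balanced instance with small noise, every lifted schedule satisfies $\beta(x)\le C\sqrt N\,Z^*$.*

*(b) For each $N\ge N_0$, there is such an instance on which every lifted schedule satisfies $\beta(x)\ge c\sqrt N\,Z^*$.*

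*(c) For $N\ge N_0$, on the balanced instance with $\Sigma=I$ and $\mu_i=N^{3/2}$, every lifted schedule satisfies $\beta(x)\ge c\sqrt N\,Z^*/\log N$.*

The main step shows that a lifted rule can obtain a competitive bound only by scheduling a large amount of idle time. Let $L_n$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and neighboring entries $-1$. For $0<\delta\le1$ and $K=\lfloor N/2\rfloor$, put

$$\Gamma_n=L_n(L_n+\delta^2I)^{-1},\qquad\Sigma_\delta=\operatorname{diag}(\Gamma_K,\Gamma_{N-K}).$$

Note that $0\prec\Sigma_\delta\preceq I$.

**Proposition 2.** *Suppose $\Sigma\succeq\Sigma_\delta$, $\delta N\ge4$, $\min_i\mu_i\ge\sqrt N$ and $T=\sum_i\mu_i$. For any lifting and any feasible solution of (2) with objective $V$, the overtime at $z=\boldsymbol\mu$ is at least*

$$\delta^2\Big(\frac{N^{3/2}}{4\pi}\ln\frac1\delta-4V\Big)-\frac{2V}N.$$

*Proof.* Apply Lemma 2(b) and write $M=M_{K+1}$. By (3),

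$$V\ge\sum_{i\in[N]}c_i+\frac N2\langle M,\Sigma\rangle.\tag{9}$$

Let $R=L_K^{1/2}(L_K+\delta^2I)^{-1}$, and let $f_1,\dots,f_K$ be its columns. Set $f_0=f_{K+1}=0$ and $v_i=f_{i-1}-f_i$ for $i\in[K+1]$. Then

$$\sum_iv_iv_i'=RL_KR=\Gamma_K^2\preceq\Gamma_K,\qquad\delta^2\sum_nf_nf_n'=\delta^2R^2\preceq\Gamma_K.$$

In particular, $\|v_i\|\le1$ and $\delta\|f_n\|\le1$. After padding the vectors with zeros to length $N$, both sums are dominated by $\Sigma$. Summation by parts in $e_n=a_n+h_{n+1}-h_n$ gives

$$\operatorname{tr}R=\sum_{n\in[K]}a_n'f_n+\sum_{i\in[K+1]}h_i'v_i.\tag{10}$$

Every $\xi$ with $\|\xi\|\le\sqrt N$ is admissible in (4) and (5). Evaluate (4) at $\xi=-\sqrt Nv_i$, use $M_i\preceq M$, and sum:

$$\sqrt N\sum_ih_i'v_i\le\sum_{i\in[K+1]}c_i+N\langle M,\Sigma\rangle.$$

Next, evaluate (5) at $\xi=\sqrt N\delta^2f_n$ and use $\delta^2f_nf_n'\preceq\Sigma$:

$$\sqrt N\,a_n'f_n\le\delta^{-2}\eta_n+N\langle M_{n+1}-M_n,\Sigma\rangle.$$

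Summed over $n\in[K]$, the last terms telescope to at most $N\langle M,\Sigma\rangle$. With (9) and (10), we obtain

$$\sqrt N\operatorname{tr}R\le\delta^{-2}\sum_{n\in[K]}\eta_n+4V.\tag{11}$$

The eigenvalues of $L_K^{1/2}$ are $\omega_k=2\sin\frac{\pi k}{2(K+1)}$ for $k\in[K]$, and $\frac{2k}{K+1}\le\omega_k\le\frac{\pi k}{K+1}$. Let $k_0=\lceil\delta(K+1)/2\rceil$, which is at most $\delta(K+1)$. For $k\ge k_0$ we have $\omega_k\ge\delta$. Hence

$$\operatorname{tr}R=\sum_{k\in[K]}\frac{\omega_k}{\omega_k^2+\delta^2}\ge\sum_{k=k_0}^K\frac{K+1}{2\pi k}\ge\frac N{4\pi}\ln\frac1\delta.\tag{12}$$

By (9), some $k\in\{K+1,\dots,N\}$ has $c_k\le2V/N$. By (1) and the budget constraint, the overtime at $z=\boldsymbol\mu$ is at least

$$\sum_{n\ge k}(\mu_n-x_n)\ge\sum_{n<k}(x_n-\mu_n)=\sum_{n<k}\eta_n-c_k+c_1\ge\sum_{n\in[K]}\eta_n-\frac{2V}N.$$

Combining this with (11) and (12) completes the proof. $\square$

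*Proof of Theorem 3.* (a) Let $s_i=\sigma_i\sqrt N$. Take $x_i=\mu_i+s_i$ for $i<N$ and $x_N=\mu_N-\sum_{i<N}s_i\ge0$. With the marginal lifting, set $y_1=0$ and $y_{i+1}=y_i+u_i/(4s_i)$, and then add $\sum_is_i$ to $y_{N+1}$. This rule is feasible because $\xi_i-s_i\le\xi_i^2/(4s_i)$. Its objective is at most

$$V_0=(1+2\gamma)\sqrt N\sum_i\sigma_i.$$

Every lifted schedule therefore belongs to a solution with $\beta(x)\le V\le2V_0$.

To bound $Z^*$ from below, let $\tilde\xi=\Sigma^{1/2}\tilde\epsilon$, where $\tilde\epsilon$ has independent uniform signs. This law is admissible because $|\tilde\xi_i|\le\sigma_i\sqrt N\le\mu_i$. Hölder's inequality and $\mathbb E\tilde\xi_i^4\le3\sigma_i^4$ give $\mathbb E|\tilde\xi_i|\ge\sigma_i/2$. By symmetry, $\mathbb E(\tilde\xi_i-t)^+\ge(\mathbb E|\tilde\xi_i|-t)/2$ for all $t$. Since $\sum_i(x_i-\mu_i)\le0$ on $X$, we get $Z^*\ge\frac14\min\{1,\gamma\}\sum_i\sigma_i$. This proves (a).

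(b) and (c). Define $\delta$ by $\ln(1/\delta)=4\pi(9+16\gamma)$. Take $\mu_i=\mu=N^{3/2}$, with $\Sigma=\Sigma_\delta$ in (b) and $\Sigma=I$ in (c). Both instances have small noise, and $2V_0\le(2+4\gamma)N^{3/2}$. For large $N$, Proposition 2 shows that every lifted schedule has

$$\beta(x)\ge Q(x,\boldsymbol\mu)\ge\tfrac12\gamma\delta^2N^{3/2}.\tag{13}$$

For $0<s\le\sqrt N$, compare with the schedule $x_i=\mu+s$ for $i<N$ and $x_N=\mu-(N-1)s$. Its cost is at most $\max\{1,\gamma\}\sum_iw_i+\gamma Ns$, where $w$ is computed with all allowances equal to $\mu+s$. If $\Sigma=I$, take $s=\log N$. Lemma 3(b) gives $Z^*=O(N\log N)$, which proves (c).

If $\Sigma=\Sigma_\delta$, take $s=1$ and put $S_n=\xi_1+\dots+\xi_n$. Since $\Gamma_n\preceq\delta^{-2}L_n$, we have $\mathbb E\tilde S_n^2\le4/\delta^2$. By (1),

$$\sum_{n\in[N]}w_{n+1}\le\sum_{n\in[N]}\Big(|S_n|+\sum_{k\in[n]}\big(|S_k|-(n-k)\big)^+\Big)\le\sum_{k\in[N]}\Big(2|S_k|+\frac{S_k^2}2\Big).$$

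Hence $Z^*=O(N)$, which proves (b). $\square$

**Remarks:** By Jensen's inequality, the cost in (13) is incurred under every distribution with mean $\boldsymbol\mu$. Part (a) uses no cross moments, so on this class no lifting improves the order of the guarantee obtained by ignoring them. Our constant $c$ is very small, and Theorem 3 is only a statement about growth rates. The next result has explicit constants.

### Long sessions

**Theorem 4.** *Fix $N\ge2$, $\gamma$, $\boldsymbol\mu$ and a diagonal $\Sigma\succ0$, and let $A=\sum_i\sigma_i\sqrt{\kappa_i}$. For each $T$, take any lifting that contains the marginal lifting, and a feasible solution $(x,y)$ of (2) whose objective $V$ is within a factor $1+o(1)$ of optimal as $T\to\infty$. Then*

$$TV\to A^2/4,\qquad x_i/T\to\sigma_i\sqrt{\kappa_i}/A\quad\forall i\in[N].$$

*If $\sigma_1=\dots=\sigma_{N-1}=1$ and $\sigma_N=N$, then moreover*

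$$\liminf_{T\to\infty}\frac{\beta(x)}{Z^*}\ge\frac{\sqrt{\gamma N}}{17(1+\gamma)}.$$

*Proof.* Consider the allowances $\mu_i+s_i$ with $s_i=(T-\sum_j\mu_j)\sigma_i\sqrt{\kappa_i}/A$, and the rule $y_1=0$, $y_{i+1}=y_i+u_i/(4s_i)$. They show that $V\le(1+o(1))A^2/(4T)$.

Apply Lemma 2(b) to $(x,y)$. By (3), all $c_i$ and $M_i$ are $O(1/T)$. Since (4) holds on a fixed ball about the origin, $h_i=O(1/T)$ as well. Thus $a_n\to e_n$, and $\eta_n\le x_n$ for large $T$. Restricting (5) to the ray $\xi=te_n$, $t\ge0$, gives

$$4x_n(M_{n+1}-M_n)_{nn}\ge1-o(1).$$

As $\Sigma$ is diagonal, (3) implies

$$TV\ge T\sum_n\kappa_n\langle M_{n+1}-M_n,\Sigma\rangle\ge(1-o(1))\sum_n\frac{\kappa_n\sigma_n^2}{4x_n/T}.$$

On $X$, the last sum has minimum $A^2/4$, attained only at $x_n/T=\sigma_n\sqrt{\kappa_n}/A$. Both limits follow.

For the last claim, let $\tilde\xi_N=2x_N$ with probability $N^2/(N^2+4x_N^2)$, and $\tilde\xi_N=-N^2/(2x_N)$ otherwise. Keep the other durations at their means. This law is admissible for large $T$, so

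$$\beta(x)\ge(1-o(1))\frac{\gamma N^2}{4x_N}=(1-o(1))\frac{\sqrt\gamma\,NA}{4T}.$$

Now give patient $N$ the allowance $T/2$ and every other patient the allowance $t=T/(2N)$. A busy stretch with total duration $D$ generates waiting time at most $\sum_{k\ge1}(D-kt)^+\le D^2/(2t)$. With $S=\sum_{i<N}z_i$, the cost is therefore at most

$$\frac{NS^2}T\,1\{S>t\}+\frac{\gamma(S+z_N)^2}{2T}\,1\{S+z_N>T/2\}.$$

On these events, centering $S$ and $S+z_N$ changes their squares by a uniform factor $1+o(1)$. Their variances are at most $N$ and $2N^2$, so $Z^*\le(1+o(1))(1+\gamma)N^2/T$. The claim follows from $A\ge\frac23(N-1)^{3/2}\ge N^{3/2}/(3\sqrt2)$ and $12\sqrt2<17$. $\square$

**Remarks:** The limits do not depend on the lifting. By Theorem 1, they are also the limits of the exact model in which nothing is known about correlations.

## 5. Future work

Our lower bounds concern epigraphical liftings of the recursive formulation (2). They do not cover rules with more general nonlinear features, and Section 3 shows that another formulation of the same cost can avoid them. It would be useful to know which recourse problems admit such a repair at polynomial size. We also leave open whether the factor $\log N$ in Theorem 3(c) is necessary.

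## A. Waiting times under equal allowances

The following estimates use the classical dyadic argument of Rademacher and Menshov (see Móricz 1976).

**Lemma 3.** *Let $x_i=\mu+s$ for all $i$, let $\mathbb P\in\mathbb F_p$, and put $\Lambda=1+\lfloor\log_2N\rfloor$.*

*(a) Uniformly in $i$ and $\mathbb P$, the expectation $\mathbb E_{\mathbb P}w_i$ is $O(1)$ if $p>2$ and $O(\Lambda^3)$ if $p=2$. The constants depend only on $p$, $\sigma$ and $s$.*

*(b) If $p=2$, then $\mathbb E_{\mathbb P}\sum_{i\in[N+1]}w_i\le\Lambda^2\sigma^2N/s$.*

*Proof.* (a) Fix $i$ and let $S_j^*=\max_{k\le2^j}|\xi_{i-1}+\dots+\xi_{i-k}|$, where terms with nonpositive index are zero. Counting backwards from $i-1$, each such sum splits into dyadic blocks of distinct lengths. There are $2^{j-l}$ blocks of length $2^l$, and each block sum has $L^p$ norm at most $\sigma2^{l/2}$. Thus

$$\|S_j^*\|_{L^p}\le\sum_{l=0}^j2^{(j-l)/p}\sigma2^{l/2}=\sigma2^{j/2}C_j,\qquad C_j=\sum_{l=0}^j2^{-l(1/2-1/p)}.$$

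By (1), $w_i\le\sum_{j=0}^\Lambda(S_j^*-2^{j-1}s)^+$. Using $(a-t)^+\le|a|^pt^{1-p}$, we obtain

$$\mathbb Ew_i\le\sigma^p(2/s)^{p-1}\sum_{j=0}^\Lambda C_j^p\,2^{-j(p/2-1)}.$$

The $C_j$ are bounded if $p>2$, and $C_j=j+1$ if $p=2$.

(b) Cut $[N]$ into stretches, starting a new one at each $a$ with $w_a=0$. For $i$ in the stretch that starts at $a$,

$$w_{i+1}=\big(\xi_a+\dots+\xi_i-(i-a+1)s\big)^+.$$

If $D$ is the largest value of $|\xi_a+\dots+\xi_i|$ on the stretch, these waiting times sum to at most $D^2/(2s)$.

Every subinterval of $[N]$ is a disjoint union of at most $2\Lambda$ dyadic intervals. Hence $D^2\le2\Lambda\sum_H(\sum_{j\in H}\xi_j)^2$, where $H$ runs over the dyadic intervals inside the stretch. The stretches are disjoint, so

$$\sum_iw_i\le\frac\Lambda s\sum_{H\subseteq[N]\text{ dyadic}}\Big(\sum_{j\in H}\xi_j\Big)^2.$$

Each of the $\Lambda$ dyadic levels contributes at most $\sigma^2N$ to the expectation of the last sum. $\square$
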